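# Nested Fixed Points Are Nearly Worst-Case Optimal among Label-Free Algorithms for Static and Dynamic BLP Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nested fixed point (NFP) algorithm for the estimator of Berry, Levinsohn and Pakes (1995) slows down as the Lipschitz constant $L$ of its contraction approaches one. In dynamic models, the costs of its three loops multiply. Constrained optimization (MPEC) was proposed as a way around both problems. We prove that, in the worst case, no *label-free* algorithm avoids either. Such an algorithm works in exact arithmetic and treats products, states and parameters symmetrically. It may read every primitive of the model and solve a linear system in one round. The class includes Newton, trust-region and interior-point methods with symmetric starting values.

In the static model, $\Omega(\kappa/\log\kappa)$ rounds are necessary, where $\kappa=1/(1-L)$. The hard data have discrete tastes and exponentially unequal shares. In dynamic models, $\Omega(\kappa/\log^2\kappa)$ rounds are necessary, where now $\kappa=1/[(1-\beta)(1-L)(1-M)]$, $\beta$ is the discount factor and $M$ is the Lipschitz constant of an outer regression loop. These hard models have polynomially many states, products and parameters. They feature persistent demand shocks, multi-unit purchases and choice-dependent transitions. NFP attains both bounds up to logarithmic factors.

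## 1 Introduction

Much of the cost of structural estimation comes from solving a model at parameter values that are later discarded. The algorithm of Berry, Levinsohn and Pakes (1995), hereafter BLP, inverts the market share equations by a contraction at every trial parameter. With forward-looking consumers, as in Gowrisankaran and Rysman (2012), each step of that contraction requires a solution of Bellman's equation. Three loops are then nested, and their iteration counts multiply.

Dubé, Fox and Su (2008, 2012), building on Su and Judd (2012), replace the loops by one mathematical program with equilibrium constraints (MPEC) and hand it to a Newton-type solver. Their experiments lead them to two conjectures. The first is that MPEC has no counterpart of the Lipschitz constant that slows the nested fixed point (NFP) algorithm. The second is that the advantage of MPEC grows with the number of loops it removes. Later comparisons have been numerical, and their verdicts vary with the implementation (Iskhakov et al. 2016; Conlon and Gortmaker 2020; Fukasawa 2024). They leave open whether the cost of nesting belongs to the NFP algorithm or to the estimation problem itself.

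We show that, in the worst case, it belongs to the problem, for every solver in a large class. We call an algorithm *label-free* if it does not use the order in which products, states and parameters are listed. It may use any formulation of the constraints and any merit function, barrier or step-size rule. It sees all the data, and it may invert a matrix in a single round.

Our first result concerns the static model. There are data sets on which the BLP contraction has Lipschitz constant at most $L$ and every label-free algorithm needs about $1/(1-L)$ rounds. The counterpart of the Lipschitz constant for MPEC is therefore the Lipschitz constant itself. These data sets have discrete tastes and very unequal shares.

Our second and main result concerns dynamic logit demand with persistent demand shocks, multi-unit purchases and choice-dependent transitions. Every label-free algorithm needs, up to logarithms, the *product* of the iteration counts of the three NFP loops. This holds even though every choice is at most binary, all products have the same share, and the GMM objective has only one stationary point. The factor for the outer loop uses many parameters, while the product of the two inner loops arises with a single parameter.

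Earlier lower bounds do not settle these questions. Oracle bounds for second-order methods, such as Arjevani, Shamir and Shiff (2019), hide the function from the algorithm. In an MPEC, one Jacobian can reveal the entire transition matrix. Other bounds concern particular methods: policy iteration (Fearnley 2010), barrier path-following (Allamigeon, Gaubert and Vandame 2022), and matrix scaling methods with bounded steps (He 2026), including that of Cohen et al. (2017). The P-completeness of dynamic programming (Papadimitriou and Tsitsiklis 1987) gives only a conditional obstacle. Our bounds are unconditional, hide nothing, and place no limit on step sizes.

The proof borrows from finite model theory. Cai, Fürer and Immerman (1992) constructed structures that symmetric procedures cannot tell apart. Fürer (2001) and Berkholz and Nordström (2016) used such constructions to bound numbers of rounds. Our induction is a version of the bijective game of Hella (1996). Geerts (2021) relates matrix languages to the same logics, and we remove matrix inversion by the method of Csanky (1976). Checking a claim through a random value of a polynomial comes from Lund et al. (1992). Geometrically decreasing weights, which we use in the static model, appear in Goldschlager, Shaw and Staples (1982). What is new is a construction that works inside logit demand models with prescribed contraction rates, and the nearly tight bounds that follow.

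Sections 2 and 3 define the models and the algorithms. Section 4 presents the construction behind both results. Sections 5 and 6 treat static and dynamic demand. Proofs are in the appendix.

## 2 The Demand Models

There are $J$ products with mean utilities $\delta=X\theta+\xi$ and observed shares $S$. Here $X$ holds the characteristics and $\xi$ the demand shocks. All norms and Lipschitz constants refer to the maximum norm. We write $\Lambda(y)=1/(1+e^{-y})$.

### 2.1 Static Demand

There are finitely many consumer types $i$, with masses $m_i$ and taste deviations $\mu_{ij}$. Shares are

$$s_j(\delta)=\sum_i m_i\frac{\exp(\delta_j+\mu_{ij})}{1+\sum_k\exp(\delta_k+\mu_{ik})}. \tag{1}$$

This is the simulated share function of BLP, with random coefficients on product dummies allowed. We treat $m$ and $\mu$ as known, which can only make estimation easier.

### 2.2 Dynamic Demand

A consumer in one of finitely many states $x$ picks an alternative $a$ from a finite set $\mathcal A(x)$. Alternative $a$ buys $n_{aj}\ge0$ units of product $j$ and leads to state $x'$ with probability $P(a,x')$. Mean utilities persist over time. With logit shocks and discount factor $\beta$, Bellman's equation is

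$$V(x)=\log\sum_{a\in\mathcal A(x)}e^{v_a},\qquad v_a=u_a+c_a'\theta+\sum_j n_{aj}\delta_j+\beta\sum_{x'}P(a,x')V(x'). \tag{2}$$

Given the current distribution $m$ of consumers over states, shares are

$$s_j(\delta;\theta)=\sum_x m(x)\sum_{a\in\mathcal A(x)}n_{aj}\,e^{v_a-V(x)}. \tag{3}$$

## 3 The GMM Estimator and Its Algorithms

Let $\delta(\theta)$ solve $s(\delta;\theta)=S$, and let $Z$ be a matrix of instruments with $Z'X$ square and invertible. The GMM estimate $\hat\theta$ minimizes the sum of squares of the moments $Z'(\delta(\theta)-X\theta)$. The task of an algorithm is to report one designated coordinate of $\hat\theta$.

### 3.1 The Nested Fixed Point Algorithm

Define the BLP map and the instrumental variables regression map by

$$B(\delta;\theta)=\delta+\log S-\log s(\delta;\theta),\qquad \Psi(\theta)=(Z'X)^{-1}Z'\delta(\theta).$$

A fixed point of $\Psi$ sets the moments to zero. By NFP we mean iterating $\Psi$, computing each $\delta(\theta)$ by iterating $B$, and computing each $s$ by iterating (2).

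A data set is *$(\beta,L,M)$-regular* on cubes $\Delta$ and $\Theta$ if two conditions hold:

- For each $\theta\in\Theta$, $B(\cdot;\theta)$ maps $\Delta$ into itself with Lipschitz constant at most $L<1$.
- $\Psi$ maps $\Theta$ into itself with Lipschitz constant at most $M<1$.

In the static model $\beta=M=0$. Throughout,

$$\kappa=\frac1{(1-\beta)(1-L)(1-M)}.$$

### 3.2 Label-Free Algorithms

Let $\mathcal O$ be the set of *objects* in a data set: its products, parameters, and either consumer types or states and alternatives. Let $N=|\mathcal O|$. An *array of order $r$* is a function on $\mathcal O^r$, and a *scalar* is an array of order zero. Entries may be numbers, vectors or functions. The data are arrays of order at most two. They include the identity matrix and an indicator of the designated parameter.

Fix $K\ge3$. A *label-free algorithm of order $K$* builds arrays of order at most $K$ by three operations.

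1. **Entrywise operation.** The new entry at $(\omega_1,\dots,\omega_r)$ is an arbitrary function of entries of existing arrays at tuples formed from $\omega_1,\dots,\omega_r$.
2. **Aggregation.** One index is removed by recording the multiset of entries along it. This yields sums, maxima and all other symmetric statistics.
3. **Matrix function.** Real arrays are arranged in a square block matrix $Y$. There are at most $N$ block rows, each indexed by $\mathcal O^r$ for some $r\le K/3$, and the columns are indexed in the same way. The result is $p(Y)$, where the polynomial $p$ may depend arbitrarily on the eigenvalues of $Y$ and on existing scalars.

A *round* consists of any number of aggregations and matrix functions performed in parallel. Entrywise operations are free. The algorithm may branch on scalars, and it outputs a scalar.

Matrix functions include the inverse, by the Cayley–Hamilton theorem. They also include every spectral function of a symmetric matrix. A bounded number of rounds suffices to evaluate the right sides of (1)–(3) and their first and second derivatives at a trial point, and to solve a Newton system. A line search or a search over a trust-region multiplier can try all values in parallel.

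Hence, in exact arithmetic, an iteration of Newton's method or of a standard quasi-Newton, trust-region or interior-point method for MPEC takes a bounded number of rounds. The unknowns may include value functions, choice-specific values, choice probabilities and multipliers. The starting point must itself be label-free, as are zero and the plain logit inversion.

Some restriction on labels is unavoidable in so generous a model. If every object carried a distinct label, two aggregations would place the whole data set in one scalar, and a free entrywise operation would finish the job.

The cost of NFP follows from standard contraction estimates.

**Theorem 1.** *Consider a $(\beta,L,M)$-regular data set. Let $\rho\ge2$ bound $N$, the norms of points in $\Delta$ and $\Theta$, the absolute flow payoffs on these cubes, and $\|(Z'X)^{-1}Z'\|$. NFP is label-free of order 3 and finds $\hat\theta$ to accuracy $\epsilon<1$ in $O(\kappa\log^3(\kappa\rho/\epsilon))$ rounds. In the static model, $O(\kappa\log(\kappa\rho/\epsilon))$ rounds suffice.*

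## 4 A Game That Linear Algebra Cannot Shorten

Both lower bounds embed the same game against nature in a demand model. A player holds a claim about a value, and wins if her final claim is zero. She defends a claim by announcing a polynomial with that constant term. Nature evaluates the polynomial at a random point, and the result becomes her next claim.

### 4.1 Positions and Moves

Fix a height $H\ge1$ and a field $\mathbb F$ whose size $q>K$ is a power of two. Let $\mathcal P$ be the additive group of polynomials over $\mathbb F$ of degree at most $K$. Set $b=K\log_2q$ and $D=\lceil H/(b+1)\rceil$. Choose subgroups

$$\{f\in\mathcal P:f(0)=0\}=U_0\supset U_1\supset\dots\supset U_b=\{0\},$$

each of index two in the one before.

A *site* is a triple $v=(t,\alpha,\alpha')$, with *layer* $t\in\{0,\dots,D\}$ and $\alpha,\alpha'\in\mathbb F$. If $t\ge1$, its *children* are

$$v_z=(t-1,\ z,\ \alpha z+\alpha'),\qquad z\in\mathbb F\setminus\{0\}.$$

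A *position* is a triple $(v,i,C)$, where $0\le i\le b$ and $C$ is a coset of $U_i$ in $\mathcal P$. Its *height* is $t(b+1)-i$. We keep the positions with heights $0,\dots,H$. There are at most $q^{K+3}$ at each height. Positions of height zero are terminal. The others are of two kinds.

- At a *choice position*, $i<b$. The player picks one of the two successors $(v,i+1,C')$ with $C'\subset C$.
- At a *chance position* $(v,b,\{f\})$, nature draws $z\ne0$ uniformly. The successor is $(v_z,0,f(z)+U_0)$.

Each move lowers the height by one. Call a position *true* if its coset contains the zero polynomial, and *false* otherwise. The player wins if she ends at a true position. A nonzero polynomial in $\mathcal P$ has at most $K$ roots, which gives the following facts.

> **(G)** A true choice position has a true successor, and a false one has none. All successors of a true chance position are true. At most $K$ of the $q-1$ successors of a false chance position are true.

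So the player can win surely from a true position. From a false position she wins with probability at most $KD/(q-1)$.

Fix a site $v^*$ in layer $D$ and let $i^*=D(b+1)-H$. The two *roots* are

$$r^+=(v^*,i^*,U_{i^*}),\qquad r^-=(v^*,i^*,1+U_{i^*}).$$

Both have height $H$. The first is true and the second is false.

### 4.2 Indistinguishable Data Sets

Mark one position. A data set is *built on the game* if its objects are pairs (position, tag), with the set of tags depending only on the height, and if each data entry is determined by:

- the tags, sites and heights of its objects;
- whether their positions coincide, or one is a successor of the other;
- whether those of height zero are true;
- whether they are at the marked position.

Let $\mathcal D^+$ and $\mathcal D^-$ be built by the same rule, with marks at $r^+$ and $r^-$.

**Theorem 2.** *A label-free algorithm of order $K$ that stops on $\mathcal D^+$ or $\mathcal D^-$ in fewer than $D/(K^2\log_2N)$ rounds returns the same output on both.*

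Backward induction separates the roots in $H$ steps. Theorem 2 says that linear algebra saves only logarithmic factors. An array entry involves at most $K$ sites, and a polynomial of degree $K$ can be altered to agree with whatever those sites require.

## 5 Worst-Case Speed of MPEC and NFP in Static Demand

**Theorem 3.** *Fix $K\ge3$. Let $L\in[0.999,1)$, $\kappa=1/(1-L)$ and $A=\lfloor\kappa/40\rfloor$. There are two static data sets with these properties.*

*(a) Each has one parameter, $O(\kappa)$ products and $O(\kappa^2)$ consumer types. The outside share is $1/2$, and all shares are at least $e^{-O(\kappa)}$.*

*(b) The BLP map sends $[0,A]^J$ into itself with Lipschitz constant at most $L$.*

*(c) Every label-free algorithm of order $K$ that finds $\hat\theta$ with error below $A/4$ on both needs $\Omega(\kappa/\log\kappa)$ rounds.*

*The implied constants depend only on $K$.*

The accuracy in (c) is a quarter of the width of the cube. By Theorem 1, the plain BLP contraction reaches it in $O(\kappa\log\kappa)$ rounds.

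To construct the data, take $H=\lfloor A/10\rfloor-1$ and let $q$ be the smallest power of two above $8K$. Every position is a product. A product of height $h$ has share $S_j$ proportional to $(12q^{K+3})^{-h}$, with $\sum_jS_j=1/2$. Let $X=Z$ be the indicator of the marked product, so that $\hat\theta$ is its mean utility.

Each product $j$ has two groups of consumers, each of mass $S_j$. For now they have restricted choice sets. The proof removes this restriction.

The first group consists of $3A+1$ equal types $e=-A,\dots,2A$. Type $e$ chooses between $j$, with utility $\delta_j-e$, and the outside good. The second group depends on the position.

- If $j$ is terminal, it chooses between $j$, with utility $\delta_j-A\,\mathbf 1\{j\text{ true}\}$, and the outside good.
- If $j$ is a choice position, it chooses among $j$, with utility $\delta_j+\log2$, and the two successors of $j$, with their mean utilities.
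- If $j$ is a chance position, it splits into $q-1$ equal types. Type $z$ chooses between $j$ and the successor of $j$ for the draw $z$, with their mean utilities.

The share equations then force $\delta_j$ to be close to the larger mean utility of its successors at a choice position. At a chance position, they force it to be close to a central quantile. In this way the inversion plays the game.

## 6 Dynamic Demand Models: The Three Loops Multiply

**Theorem 4.** *Let $K\ge3$, $\beta,M\in[1/2,1)$ and $L\in[7/8,1)$. There are two data sets for model (2)–(3) with these properties.*

*(a) Each has at most $(K\kappa)^{K+4}$ objects and at most two alternatives per state. Every product has share $1/(2J)$.*

*(b) Each is $(\beta,L,M)$-regular on unit cubes, and its GMM objective has exactly one stationary point.*

*(c) Every label-free algorithm of order $K$ that finds the designated coordinate of $\hat\theta$ with error below $1/8$ on both needs at least*

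$$\frac{1}{600K^4\log_2^2(K\kappa)}\cdot\frac1{(1-\beta)(1-L)(1-M)}$$

*rounds.*

For fixed $K$, the quantity $\rho$ of Theorem 1 is polynomial in $\kappa$ on these data. NFP is therefore optimal up to logarithmic factors in all three rates at once.

The construction cuts the game into short segments. A consumer can look across one segment before discounting erases the payoff. The share equations pass the result from one segment to the next. After a block of segments, the moment conditions pass it to the next block.

Set $\gamma=1-4(1-L)$ and

$$\ell_1=\Big\lfloor\frac1{2(1-\beta)}\Big\rfloor,\quad \ell_2=\Big\lfloor\frac1{2(1-\gamma)}\Big\rfloor,\quad \ell_3=\Big\lfloor\frac1{2(1-M)}\Big\rfloor,\quad H=\ell_1\ell_2\ell_3,\quad \nu=16\ell_2\ell_3 .$$

Let $q$ be the smallest power of two above $4KH$. Call a height a *cut* if it is a multiple of $\ell_1$, and a *boundary* if it is a positive multiple of $\ell_1\ell_2$.

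**Products and parameters.** Each position at a positive cut is a product. Each position $k$ at a boundary also has a parameter $\theta_k$. The corresponding column of $X=Z$ is $\chi=\gamma^{\ell_2}/M$ times the indicator of product $k$. The designated parameter is the one at the marked root.

**Absorbing states.** Each position $k$ at a cut below $H$ has an absorbing state with one alternative. Its flow payoff is $\nu y_k$, where

$$y_k=\begin{cases}\mathbf 1\{k\text{ true}\}&\text{at height zero},\\ \theta_k&\text{at a boundary},\\ \delta_k&\text{at any other cut}.\end{cases}$$

In the last case, the consumer buys $\nu$ units of product $k$ each period.

**Game states.** Each position of positive height is a state, with zero flow payoffs. It has two alternatives at a choice position and one at a chance position, and these follow the moves of the game. A move that lands on a cut leads to that position's absorbing state.

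**Shoppers.** Each product $j$ has a shopper state of current mass $1/J$, and an absorbing exit state with payoff zero. The shopper can buy one unit of $j$ and exit, or she can wait. If she waits, she enters game state $j$ with probability

$$\pi=\frac{\gamma(1-\beta)}{\nu\beta^{\ell_1+1}},$$

and otherwise exits.

Two special cases deserve mention. When $M=1/2$, no parameter enters a payoff, so all parameters but the designated one can be dropped. The product of the two inner loops is then a lower bound for a model with one parameter. When also $L=7/8$, only the dynamic program remains.

**Corollary 5.** *Fix $K\ge3$. For $\beta\in[1/2,1)$ there is a dynamic logit model of size polynomial in $1/(1-\beta)$, with at most two alternatives per state and flow payoffs in $\{0,16\}$, that has the following property. Every label-free algorithm of order $K$ that finds the value of any designated state with error below $2/(1-\beta)$ needs $\Omega\big((1-\beta)^{-1}/\log^2\frac1{1-\beta}\big)$ rounds.*

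The corollary covers the Newton–Kantorovich steps of Rust (1987) from any label-free starting point. In the worst case they improve on value iteration by at most logarithmic factors.

## 7 Conclusions

Among label-free algorithms, removing the inner loops from the code does not remove their worst-case cost. The Lipschitz constant limits MPEC as it limits NFP, and in dynamic models the costs of the loops multiply for both. A guarantee that such a solver beats NFP by more than logarithmic factors must therefore use more than the contraction rates and the logit form.

These results do not contradict the Monte Carlo evidence for MPEC, and they have three limits.

First, the hard models are special. We prove nothing about normal random coefficients, about static markets with shares of comparable size, or about the optimal stopping model simulated by Dubé, Fox and Su.

Second, algorithms that break symmetry are not covered. Examples are independent random starting values for each unknown, and sweeps through the states in their listed order.

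Third, we count rounds rather than arithmetic operations. This is the relevant measure for general-purpose solvers, which evaluate the whole system at each iteration. A routine written for our instances could save arithmetic by visiting one height at a time.

## A Proofs

### A.1 Proof of Theorem 1

Suppose a contraction with constant $\lambda$ is iterated $n$ times on a cube of diameter $d$, with error at most $\eta$ per step and projection back onto the cube. The final error is at most $\lambda^nd+\eta/(1-\lambda)$.

It therefore suffices to evaluate $\Psi$ to accuracy $\eta_1=\epsilon(1-M)/2$. For this we need $\delta(\theta)$ to accuracy $\eta_1/\rho$, and hence $B$ to accuracy $\eta_2=(1-L)\eta_1/(2\rho)$. An error $\eta$ in $V$ changes each log choice probability, and so each $\log s_j$, by at most $2\eta$. Thus we need $V$ to accuracy $\eta_2/2$, and $\|V\|\le(\rho+\log N)/(1-\beta)$.

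Each loop with constant $\lambda\in\{M,L,\beta\}$ then takes $O(\log(\kappa\rho/\epsilon)/(1-\lambda))$ steps. Each step consists of entrywise operations and a bounded number of sums. In the static model only the middle loop is present. ∎

### A.2 Proof of Theorem 2

**Step 1: removing matrix functions.** The matrix $Y$ has dimension $d\le N^K$. A product of two such matrices uses arrays of order at most $K$ and at most $K/3$ successive aggregations. All powers $Y,\dots,Y^d$ are obtained in $\lceil\log_2d\rceil$ stages of parallel products. Their traces take one more stage.

By Newton's identities, the traces determine the characteristic polynomial. Reducing $p$ modulo that polynomial makes $p(Y)$ an entrywise function of the powers and of scalars. A round can thus be replaced by at most $(K/3)(K\log_2N+2)\le K^2\log_2N$ successive stages of aggregation.

It remains to prove that every scalar computed with at most $D-1$ stages of aggregation is the same on $\mathcal D^+$ and $\mathcal D^-$.

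**Step 2: shifts.** The *scope* of a site consists of the site and its children. The scopes of distinct sites share at most one site. Within a layer, this holds because two distinct lines meet at most once. For adjacent layers, the only possible common element is the lower site. Otherwise the scopes are disjoint.

A *shift* $\sigma$ assigns polynomials $\sigma_v\in\mathcal P$ to some of the sites, including $\sigma_{v^*}=1$. The polynomial $\sigma_v$ gives the value $\sigma_v(0)$ to $v$ and the value $\sigma_v(z)$ to each child $v_z$. For $0\le n\le D-1$, call $\sigma$ *$n$-safe* if

- no site receives two different values, and
- $\sigma_v=0$ for every $v$ in the domain with layer at most $n$.

*Claim.* Let $n\ge1$, and let $\sigma$ be $n$-safe with at most $K$ sites in its domain. For every site $w$, $\sigma$ extends to an $(n-1)$-safe shift defined at $w$.

If $w$ is already in the domain, there is nothing to prove. If $w$ has layer at most $n-1$, set $\sigma_w=0$. Any site whose scope meets that of $w$ has layer at most $n$, so its polynomial is zero and no conflict arises. If $w$ has layer at least $n$, at most $K$ sites in its scope already have values. These prescribe $\sigma_w$ at no more than $K$ distinct points of $\mathbb F$, and interpolation supplies $\sigma_w\in\mathcal P$. This proves the claim.

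**Step 3: induction.** A shift acts on an object at a site $v$ of its domain by replacing the coset $C$ with $C+\sigma_v$. This permutes the objects at $v$ and preserves tags and heights.

For an array $Y$, write $Y^\pm$ for its values on $\mathcal D^\pm$. Call $Y$ *$n$-blind* if

$$Y^+(\omega_1,\dots,\omega_r)=Y^-(\sigma\omega_1,\dots,\sigma\omega_r)$$

for every tuple and every $n$-safe $\sigma$ whose domain consists of $v^*$ and the sites of the tuple. An $(n-1)$-blind array is also $n$-blind.

*The data are $0$-blind.* Within a site, translation preserves equality and inclusion of cosets. Across sites, $(v_z,0,c+U_0)$ with $c\in\mathbb F$ succeeds $(v,b,\{f\})$ exactly when $f(z)=c$. The shift adds $\sigma_v(z)$ to one side and $\sigma_{v_z}(0)$ to the other, and these are equal. Terminal positions do not move. Finally, $\sigma$ sends $r^+$ to $r^-$.

*Entrywise operations preserve $n$-blindness.* This holds because restricting an $n$-safe shift leaves it $n$-safe.

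*Aggregating an $(n-1)$-blind array $Y$ gives an $n$-blind array.* Fix the remaining indices $\bar\omega$, at most $K-1$ in number, and an $n$-safe shift $\sigma$ for them. For each site $w$, choose an extension from the claim and apply it to the objects at $w$. Together these maps form a permutation $\tau$ of $\mathcal O$. Since $Y$ is $(n-1)$-blind,

$$Y^+(\bar\omega,\omega)=Y^-(\sigma\bar\omega,\tau\omega)\quad\text{for all }\omega.$$

The two multisets are therefore equal.

By induction, arrays computed with $n\le D-1$ stages of aggregation are $n$-blind. The shift defined only at $v^*$ is $(D-1)$-safe. Hence all scalars agree on the two data sets, and the two runs take the same branches and return the same output. ∎

### A.3 Proof of Theorem 3

We first work with the restricted choice sets. Shares satisfy

$$s_j(\delta)/S_j=\varphi(\delta_j)+g_j(\delta)+\zeta_j(\delta),\qquad \varphi(y)=\frac1{3A+1}\sum_{e=-A}^{2A}\Lambda(y-e).$$

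Here $g_j$ is the fraction of the second group of $j$ that buys $j$. The term $\zeta_j$ comes from the groups of products one height above $j$. There are at most $q^{K+3}$ such products, so $0\le\zeta_j\le1/12$.

Note that $A\ge25$. At $y=0$, the terms of $\varphi$ with $|e|\le A$ sum to $A+1/2$, and the others sum to less than $0.1$. So $1/3\le\varphi(0)\le2/5$. Also $\varphi(A)=1-\varphi(0)$. Hence $1/3\le\varphi\le2/3$ on $[0,A]$.

**The contraction.** Let $p_{ij}$ denote individual choice probabilities. Then $\partial B_j/\partial\delta_k=\sum_im_ip_{ij}p_{ik}/s_j\ge0$, and row $j$ of the Jacobian sums to $1-\sum_im_ip_{ij}p_{i0}/s_j$.

On the cube, $s_j\le2S_j$. The first group alone gives

$$\sum_im_ip_{ij}p_{i0}\ \ge\ S_j\varphi'(\delta_j)\ \ge\ \frac{S_j\Lambda'(1/2)}{3A+1}.$$

Since $\Lambda'(1/2)>0.23$, every row sum is strictly below $1-1/(40A)\le L$.

At $\delta=0$ we have $g_j\le1/2$, so $s_j/S_j\le2/5+1/2+1/12<1$. At $\delta=A\mathbf 1$ we have $g_j\ge1/2$, so $s_j/S_j\ge3/5+1/2>1$. As $B$ is increasing, it maps the cube into its interior.

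**The solution.** At the fixed point, $g_j=1-\varphi(\delta_j)-\zeta_j\in[1/4,2/3]$. Let $T_h$ be the smallest mean utility of a true product of height $h$. Let $F_h$ be the largest mean utility of a false one.

At a terminal position, $g_j=\Lambda(\delta_j-A\mathbf 1\{j\text{ true}\})$. Hence $T_0\ge A-2$ and $F_0\le2$.

At a choice position of height $h$ with successors $k$ and $k'$,

$$g_j=\Lambda\Big(\delta_j-\log\tfrac12\big(e^{\delta_k}+e^{\delta_{k'}}\big)\Big).$$

By (G), $\delta_j\ge T_{h-1}-\log6$ if $j$ is true, and $\delta_j\le F_{h-1}+\log2$ if $j$ is false.

At a chance position, $g_j$ is the average of $\Lambda(\delta_j-\delta_k)$ over the successors $k$. If $j$ is true, then $1/4\le\Lambda(\delta_j-T_{h-1})$, so $\delta_j\ge T_{h-1}-\log3$. If $j$ is false, at least $7/8$ of its successors are false. Then $\frac78\Lambda(\delta_j-F_{h-1})\le\frac23$, so $\delta_j\le F_{h-1}+\log(16/5)$.

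Each height therefore loses at most 2 on each side, and

$$\delta_{r^+}-\delta_{r^-}\ge A-4(H+1)\ge0.6A.$$

**Unrestricted choice sets.** For each type, give every excluded product utility $\delta_k-E$. Give the outside good utility $-E$ if it was excluded. Subtracting the outside utility puts the model in the form (1).

As $E\to\infty$, $B$ and its Jacobian converge uniformly on the cube, so the fixed point converges too. The inequalities that give (b) are strict. For a large finite $E$, (b) therefore still holds and the gap exceeds $A/2$. The fixed point is the only solution of the share equations, by the uniqueness result of BLP.

**Counting.** The two data sets are built on the game, and their estimates differ by more than $A/2$.Since $q$ depends only on $K$, we have $J=O(\kappa)$, $N=O(\kappa^2)$, $\min_jS_j\ge e^{-O(\kappa)}$ and $D=\Omega(\kappa)$. An algorithm with error below $A/4$ on both data sets must return different outputs. Theorem 2 now gives (c). ∎

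### A.4 Proof of Theorem 4

By Bernoulli's inequality, $\beta^{\ell_1}$, $\gamma^{\ell_2}$ and $M^{\ell_3}$ are all at least $1/2$. In particular $\pi\le1$. Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$,

$$1-\gamma\ge\frac1{4\ell_2},\qquad 1-M\ge\frac1{4\ell_3},\qquad \frac\kappa{256}\le H\le\frac\kappa{32}. \tag{4}$$

Each position carries at most 12 objects, and $q\le8KH$. Thus $N\le12(H+1)q^{K+3}\le(K\kappa)^{K+4}$. With observed shares $S_j=1/(2J)$, this is (a).

**Bellman's equation.** The absorbing state $k$ has value $\nu y_k/(1-\beta)$. For a product $j$, let $V(j)$ be the value of game state $j$, and define

$$W_j=\frac{1-\beta}{\nu\beta^{\ell_1}}V(j).$$

From $j$, a consumer makes exactly $\ell_1$ moves and is absorbed at the next lower cut. So $W_j$ is a smooth, nondecreasing function of the $y_k$ at that cut. Its partial derivatives sum to one.

Let $G_j(y)$ be the largest expected value of $y_k$ at that cut that a player starting at $j$ can obtain. A log-sum-exp of two numbers exceeds their maximum by at most $\log2$. Also $(1-\beta)\ell_1\beta^{-\ell_1}\le1$. Therefore

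$$G_j(y)\le W_j\le G_j(y)+1/\nu. \tag{5}$$

**The share equations.** A shopper's value of waiting is $\beta\pi V(j)=\gamma W_j$. Hence

$$s_j=\frac1J\Lambda(\delta_j-\gamma W_j),\qquad B_j=\log\tfrac12\big(e^{\delta_j}+e^{\gamma W_j}\big).$$

The share equations read $\delta_j=\gamma W_j$. For every $\theta$ they have a unique solution, by induction on the height.

On the unit cubes, (4) and (5) give $0\le\gamma W_j\le\gamma(1+1/\nu)\le1$. So $B$ preserves the cube. Its Jacobian in $\delta$ is nonnegative, and row $j$ sums to at most

$$1-(1-\gamma)\Lambda(\gamma W_j-\delta_j)\le1-(1-\gamma)\Lambda(-1)\le1-\tfrac14(1-\gamma)=L.$$

**The moment conditions.** We have $\Psi_k(\theta)=\delta_k(\theta)/\chi$. Consider products $e\le\ell_2$ cuts above a boundary or above height zero. Their mean utilities are $\gamma^e$-Lipschitz in $\theta$, by induction on $e$. Taking $e=\ell_2$ shows that $\Psi$ is $M$-Lipschitz on the whole parameter space.

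For $\theta$ in the unit cube, induction with (5) and $\gamma^{e-1}\ge1/2$ places these mean utilities in $[0,\gamma^e(1+2e/\nu)]$. By (4),

$$0\le\Psi_k\le M\Big(1+\frac1{8\ell_3}\Big)\le1.$$

The moment vector is $\chi^2(\Psi(\theta)-\theta)$, and its Jacobian is invertible everywhere because $M<1$. The only stationary point of the GMM objective is thus the fixed point $\hat\theta$. This proves (b).

**The estimate.** Write a cut as $h=\ell_1(\ell_2r+e)$ with $0\le e<\ell_2$. Put $\lambda_h=M^r\gamma^e\ge1/4$.

At the estimate, $y_j=\gamma W_j$ at a positive cut that is not a boundary. At a boundary, $y_j=\hat\theta_j=M\gamma^{1-\ell_2}W_j$, and we use this notation at height $H$ as well. In both cases, for $j$ of height $h$,

$$y_j/\lambda_h=W_j/\lambda_{h-\ell_1}.$$

Let $w(j)$ be the optimal probability of winning the game from $j$. Then $w(j)=G_j(w)$, and $w=y$ at height zero. The map $G_j$ is monotone and positively homogeneous, and it commutes with adding constants. Induction with (5) gives

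$$w(j)\le\frac{y_j}{\lambda_h}\le w(j)+\frac{4h}{\ell_1\nu}.$$

At $h=H$ the last term equals $1/4$. By (G), $w(r^+)=1$ and $w(r^-)\le KD/(q-1)\le1/4$. Since $\lambda_H=M^{\ell_3}\ge1/2$,

$$\hat\theta_{r^+}-\hat\theta_{r^-}\ge\tfrac12\Big(1-\tfrac14-\tfrac14\Big)=\tfrac14.$$

**Counting.** Attach each alternative at a choice position to the successor it selects. Attach every other object to the position for which it was introduced. Both data sets are then built on the game, and they differ only in the designated parameter.

An algorithm with error below $1/8$ on both must return different outputs. We have $b+1\le K\log_2(K\kappa)$. By Theorem 2 and (4), the number of rounds is at least

$$\frac{D}{K^2\log_2N}\ge\frac{\kappa}{256\,K^3(K+4)\log_2^2(K\kappa)}\ge\frac{\kappa}{600\,K^4\log_2^2(K\kappa)}.\qquad∎$$

### A.5 Proof of Corollary 5

Take $L=7/8$ and $M=1/2$, so that $\ell_2=\ell_3=1$ and $\nu=16$. Keep only the game states and the absorbing states at height zero. Designate the state at the marked root. By (5) and (G),

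$$V(r^+)-V(r^-)\ge\frac{16\beta^{\ell_1}}{1-\beta}\Big(1-\frac14-\frac1{16}\Big)>\frac4{1-\beta}.$$

An algorithm with error below $2/(1-\beta)$ must return different outputs on the two data sets. The count in A.4 applies unchanged. ∎
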